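# UNIFORM ERROR BOUNDS FOR LEAST SQUARES AND LOGSPLINE MODELS ON SPARSE GRIDS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Uniform and pointwise inference for logspline models (Stone, 1990) rests on an inequality of Stone (1988). Over an equicontinuous family of log-densities, the uniform error of the spline that maximizes the expected log-likelihood is within a constant factor of the smallest possible error. That inequality concerns univariate splines and their full tensor products, which suffer from the curse of dimensionality. Sparse grids largely avoid the curse while retaining interactions of all orders.

In this paper we obtain the inequality for sparse grids with dyadic knots, with a factor of optimal order, under a logarithmic condition on the modulus of continuity. We also find that, in three or more variables and for continuous splines, equicontinuity alone is not enough. For the underlying least squares projection we determine the critical exponent of the logarithmic modulus.

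Let $\mathcal I=[0,1]$, $d\ge2$ and $q\ge1$. For $l\ge0$, let $\mathcal S_l$ be the space of splines of order $q$ on $\mathcal I$ with simple knots at the multiples of $2^{-l}$. For a multi-index $j=(j_1,\dots,j_d)$, set $|j|=\sum_i j_i$ and $\mathcal S_j=\mathcal S_{j_1}\otimes\cdots\otimes\mathcal S_{j_d}$. The *sparse grid space* of level $k$ (Smolyak, 1963; Bungartz and Griebel, 2004) is

$$\mathcal V_k=\mathcal V_k^d=\sum_{|j|\le k}\mathcal S_j .$$

For $k\ge1$ its dimension has order $K=2^kk^{d-1}$, as against $2^{dk}$ for the full tensor product.

A *weight* is a Borel function on $\mathcal I^d$ that is bounded away from zero and infinity. Let $P_k^w$ be the orthogonal projection onto $\mathcal V_k$ in $L_2(w)$, and let $\|P_k^w\|$ be its norm on $L_\infty$. Write $P_k=P_k^1$. In regression, $w$ is the design density and $P_k^w$ is the population least squares fit.

A *modulus* is an increasing concave function $\omega$ on $(0,1]$ with $\omega(0+)=0$. Let $\mathcal F(\omega)$ be the family of positive densities on $\mathcal I^d$ such that

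$$|\log f(x)-\log f(y)|\le\omega(\|x-y\|_\infty),\qquad x\ne y .$$

For $\beta>0$, set $\omega_\beta(t)=(\beta+1+\log(1/t))^{-\beta}$ and $\mathcal F_\beta=\mathcal F(\omega_\beta)$. The letters $C$ and $c$ denote positive constants that depend only on $d$, $q$ and the parameters of the family under consideration. They never depend on $k$.

THEOREM 1. *Suppose that $\omega(t)=o((\log(1/t))^{-(d-3/2)})$ as $t\to0$. Then*

$$\|P_k^f\|\le Ck^{d-1},\qquad k\ge1,\ f\in\mathcal F(\omega). \tag{1}$$

*The order $k^{d-1}$ is attained when $f=1$.*

THEOREM 2. *For $k\ge1$ and $0<\epsilon\le1/2$, with constants depending only on $d$ and $q$,*

$$c\exp\big(ck\epsilon^{2/(2d-3)}\big)\le\sup_{|w-1|\le\epsilon}\|P_k^w\|\le Ck^{d-1}\exp\big(Ck\epsilon^{2/(2d-3)}\big). \tag{2}$$

*If $0<\beta<d-3/2$, then*

$$\sup_{f\in\mathcal F_\beta}\|P_k^f\|\ge c\exp\big(ck^{1-\beta/(d-3/2)}\big),\qquad k\ge1. \tag{3}$$

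Thus $\beta=d-3/2$ is critical, for every order of spline. Above this value the norm is at most a multiple of $(\log K)^{d-1}$, and below it no power of $\log K$ is a bound. If the design density is only assumed to be bounded away from zero and infinity, the norm can grow like a power of $K$.

For a density $f$ that is a weight, let $Q_kf$ be the density $g$ that maximizes $\int f\log g$ subject to $\log g\in\mathcal V_k$. Set

$$\delta_k(f)=\inf_{s\in\mathcal V_k}\|\log f-s\|_\infty .$$

Let $M_k(\beta)$ be the least $M$ such that $\|\log f-\log Q_kf\|_\infty\le M\delta_k(f)$ for all $f\in\mathcal F_\beta$.

THEOREM 3. *Suppose that $\omega(t)=o((\log(1/t))^{-(2d-3)})$ as $t\to0$. Then*

$$\|\log f-\log Q_kf\|_\infty\le Ck^{d-1}\delta_k(f),\qquad k\ge1,\ f\in\mathcal F(\omega). \tag{4}$$

*For every $\beta>0$, $M_k(\beta)\ge ck^{d-1}$. If $d\ge3$, $q\ge2$ and $0<\beta<d-5/2$, then*

$$M_k(\beta)\ge c\exp\big(ck^{1-\beta/(d-5/2)}\big). \tag{5}$$

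In particular, (1) and (4) hold for every Hölder family. We do not determine the critical exponent for the nonlinear problem in Theorem 3.

Consider now estimation. Let $E_l$ be the orthogonal projection onto $\mathcal S_l$ in $L_2(\mathcal I)$. Set $E_{-1}=0$ and $\Delta_l=E_l-E_{l-1}$, and let $E_j$ and $\Delta_j$ be the corresponding tensor products. For $p,A>0$, let $\mathcal M_p(A)$ be the family of continuous positive densities such that $\|\Delta_j\log f\|_\infty\le A2^{-p|j|}$ for all $j$. This is a family of dominating mixed smoothness. If $p\le q$ is an integer, it contains the densities whose logarithms have all derivatives of order at most $p$ in each variable bounded by $cA$.

Let $Y_1,\dots,Y_n$ be a random sample from $f$. Let $\hat f$ be the maximum-likelihood estimate subject to $\log\hat f\in\mathcal V_k$, and let $G$ be the reproducing kernel of $\mathcal V_k$ in $L_2(f)$. Set

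$$\rho_n=n^{-p/(2p+1)}(\log n)^{d-1-(d-2)p/(2p+1)} .$$

THEOREM 4. *Let $q\ge2$.*

*(a) Let $2^{(2p+1)k}\asymp n(\log n)^{d-2}$. Then, uniformly over $\mathcal M_p(A)$, $\hat f$ exists with probability tending to one and $\|\log\hat f-\log f\|_\infty=O_P(\rho_n)$.*

*(b) No estimate has error $o_P(\rho_n)$ in this norm uniformly over $\mathcal M_p(A)$.*

*(c) Let $f\in\mathcal M_p(A)$ and $x\in\mathcal I^d$. If $k^{4d-2}2^k=o(n)$ and $nk^{2d-2}=o(2^{(2p+1)k})$, then $\sqrt n\,[\log\hat f(x)-\log f(x)]/\sqrt{G(x,x)-1}$ is asymptotically standard normal.*

Earlier uniform bounds for weighted spline projections use a stable basis of functions with local supports. This is so in Stone (1988), which builds on de Boor (1976), and in Huang (2003). The same is true for wavelets in Chen and Christensen (2015). In those settings bounded weights suffice. Shadrin (2001) and Keryan and Passenbrunner (2020) treat arbitrary knots in one variable.

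On sparse grids with Lebesgue measure, the order $k^{d-1}$ and the approximation rates under mixed smoothness are classical (see Dũng, Temlyakov and Ullrich, 2018). They rely on the fact that the projections $E_j$ commute, which fails for a general weight (compare Hegland, Garcke and Challis, 2007). For estimation under mixed smoothness, see Lin (2000) and Lippert, Potts and Ullrich (2021). We know of no earlier bound like (1) or (4) for general nonproduct densities. The growth in (2) resembles that in Steklov's problem for orthogonal polynomials, where perturbation arguments like our proof of the upper bound are also used (Denisov and Rush, 2017).

Inequality (1) is obtained in Section 3, by the familiar device of freezing coefficients, here one variable at a time. The rest of Theorem 1 and Theorem 2 are obtained in Section 4, Theorem 3 in Section 5, and Theorem 4 in Section 6.

## 2. PRELIMINARY INEQUALITIES

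In Sections 2 and 3 all weights satisfy $M^{-1}\le w\le M$, and constants may depend on $M$.

For a weight $w$ on $\mathcal I$, let $E_l^w$ be the orthogonal projection onto $\mathcal S_l$ in $L_2(w)$. The weighted Gram matrix of the B-splines is banded and has eigenvalues of order $2^{-l}$. Hence the entries of its inverse decay geometrically away from the diagonal (de Boor, 1976; Demko, 1977; Section 3 of Stone, 1988). Consequently $E_l^wg(x)=\int E_l^w(x,y)g(y)\,dy$, where

$$|E_l^w(x,y)|\le C2^l\exp(-c2^l|x-y|). \tag{6}$$

The kernel of $\Delta_l$ satisfies the same bound. The $\Delta_j$ are mutually orthogonal projections, and $P_k=\sum_{|j|\le k}\Delta_j$. Since $\|\Delta_ju\|_\infty\le C2^{|j|/2}\|\Delta_ju\|_2$, the Schwarz inequality gives

$$\|u\|_\infty\le CK^{1/2}\|u\|_2,\qquad u\in\mathcal V_k. \tag{7}$$

A *box of shape* $a=(a_1,\dots,a_d)$ is a product of dyadic intervals of lengths $2^{-a_i}$. For $\nu=1,2$, set

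$$\|g\|_{a,\nu}=\max_R\Big(\frac1{|R|}\int_R|g|^\nu\Big)^{1/\nu},\qquad [g]_{k,\nu}=\max_{|a|\le k}\|g\|_{a,\nu},$$

where $R$ ranges over the boxes of shape $a$. These norms are nondecreasing in $a$, $k$ and $\nu$. When a coordinate $i$ has been singled out, we write $x=(x_i,x')$ and $a=(a_i,a')$.

LEMMA 1. *Let $T$ act on the variable $x_i$ through a kernel bounded as in (6). Then*

$$\|Tg\|_{a,\nu}\le C\|g\|_{a,\nu},\qquad \sup_{x_i}\|Tg(x_i,\cdot)\|_{a',\nu}\le C\|g\|_{(l,a'),\nu}.$$

*If $w$ has modulus $\omega$, then $g\mapsto E_l(wg)-wE_lg$ satisfies these inequalities with $C\omega(2^{-l})$ in place of $C$.*

PROOF. By Jensen's inequality,

$$|Tg(x)|^\nu\le C\int2^l\exp(-c2^l|x_i-y|)\,|g(y,x')|^\nu\,dy .$$

Average over $x'$ in a box, and divide the range of $y$ into intervals of length $2^{-l}$. This gives the second inequality, and hence the first when $l\le a_i$.

When $l>a_i$, average also over $x_i$ in a dyadic interval $J$ of length $2^{-a_i}$. The resulting weight on $y$ is at most $C2^{a_i}\exp(-c2^{a_i}\operatorname{dist}(y,J))$, and the first inequality follows again.

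For the last assertion use $\omega(t)\le(1+2^lt)\,\omega(2^{-l})$. ∎

LEMMA 2. *Let $U$ be a nonempty set of coordinates. Let $\Lambda_1,\Lambda_2,\dots$ be finitely many disjoint finite sets of indices $j=(j_i)_{i\in U}$ with $j_i>a_i$ for $i\in U$. Set $T_t=\sum_{j\in\Lambda_t}\Delta_j$, acting on the variables in $U$. Then*

$$\Big\|\sum_tT_tg_t\Big\|_{a,2}\le C\Big(\sum_t\|g_t\|_{a,2}^2\Big)^{1/2}.$$

*In one variable, the same holds with $E_l^w-E_{l-1}^w$ in place of $\Delta_l$.*

PROOF. Let $R$ and $R'$ be boxes of shape $a$ with the same sides outside $U$. Suppose that their $i$th sides are separated by $h_i$ intervals of length $2^{-a_i}$. Set $U'=\{i\in U:h_i\ge1\}$.

In $1_R\sum_tT_t(1_{R'}g_t)$, collect the terms with given $(j_i)_{i\in U'}$. In the variables of $U\setminus U'$ they involve mutually orthogonal projections. In a variable $i\in U'$, by (6), they involve a common operator of $L_2$ norm at most $C\exp(-c2^{j_i-a_i}h_i)$. Summing over $(j_i)_{i\in U'}$, we get

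$$\Big\|1_R\sum_tT_t(1_{R'}g_t)\Big\|_2\le C\exp\Big(-c\sum_{i\in U}h_i\Big)\Big(\sum_t\|1_{R'}g_t\|_2^2\Big)^{1/2}.$$

Now sum over $R'$. In the weighted case use orthogonality in $L_2(w)$. ∎

## 3. THE WEIGHTED PROJECTION

In this section we obtain (1). It is contained in the following result, in which $d=1$ and $k=0$ are allowed.

LEMMA 3. *If $d\ge2$, suppose that $w$ has a modulus $\omega$ as in Theorem 1. Then, for bounded $F$,*

$$\|P_k^wF\|_\infty\le C(k+1)^{d-1}[F]_{k,1}. \tag{8}$$

*If $d\ge2$, then also*

$$[P_k^wF]_{k,2}\le C(k+1)^{d-3/2}[F]_{k,1}. \tag{9}$$

PROOF. For $d=1$, (8) follows from (6). Let $d\ge2$ and assume the lemma in dimension $d-1$. For each fixed $k$, equivalence of norms on $\mathcal V_k$ bounds $\|P_k^wF\|_\infty$ by a multiple of $\|F\|_1$. So we may suppose that $k$ is large. Set

$$v=P_k^wF,\qquad e=v-F,\qquad m=\lfloor k/d\rfloor,\qquad \Theta=[F]_{k,1}+\omega(2^{-m})[e]_{k,1}.$$

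Fix a coordinate $i$, and let $E_l$ and $\Delta_l$ act on $x_i$. Let $\Pi_b$ act on $x'$, for each fixed $x_i$, as the projection onto $\mathcal V_b^{d-1}$ with weight $w(x_i,\cdot)$. Set

$$\Gamma_l=E_lv-w^{-1}E_l(we)=E_lF-w^{-1}\{E_l(we)-wE_le\}. \tag{10}$$

By Lemma 1,

$$\sup_{x_i}\,[\Gamma_l(x_i,\cdot)]_{k-l,1}\le C\Theta,\qquad m\le l\le k. \tag{11}$$

For each $x_i$, the function $\Delta_lv(x_i,\cdot)$ lies in $\mathcal V_{k-l}^{d-1}$. The function $\Delta_l(we)(x_i,\cdot)$ is orthogonal to this space in unweighted $L_2$, because $we$ is orthogonal to $\mathcal S_l\otimes\mathcal V_{k-l}^{d-1}\subset\mathcal V_k$. Hence we have the exact identity

$$\Delta_lv=\Pi_{k-l}(\Gamma_l-\Gamma_{l-1}),\qquad m<l\le k. \tag{12}$$

By (11) and the induction hypothesis,

$$\|\Delta_lv\|_\infty\le Ck^{d-2}\Theta,\qquad m<l\le k. \tag{13}$$

We next show that

$$\|(I-E_m)v\|_{a,2}\le Ck^{d-3/2}\Theta,\qquad |a|\le k. \tag{14}$$

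By (13) and Lemma 2, the sum of $\Delta_lv$ over $l>\max(a_i,m)$ satisfies this bound. It remains to treat the sum over $m<l\le a_i$. In this range $|a'|\le k-l$.

If $d\ge3$, then (11), (12) and (9) in dimension $d-1$ bound the norm of each term by $Ck^{d-5/2}\Theta$. This suffices.

If $d=2$, summation by parts in (12) gives

$$\sum_{m<l\le a_i}\Delta_lv=\Pi_{k-a_i}\Gamma_{a_i}-\Pi_{k-m-1}\Gamma_m+\sum_{m<l<a_i}(\Pi_{k-l}-\Pi_{k-l-1})\Gamma_l .$$

By (11), each term on the right is uniformly bounded by $C\Theta$. The $l$th term of the last sum is fixed by $\Pi_{k-l}-\Pi_{k-l-1}$, and $k-l>a'$. The weighted form of Lemma 2, applied for each $x_i$, bounds the norm of this sum by $Ck^{1/2}\Theta$. Thus (14) holds.

Set $\mathbf m=(m,\dots,m)$. Since $\mathcal S_{\mathbf m}\subset\mathcal V_k$, we have $E_{\mathbf m}(we)=0$. The kernel estimate in the proof of Lemma 1, applied in all the variables, yields

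$$\|E_{\mathbf m}e\|_\infty=\|w^{-1}\{E_{\mathbf m}(we)-wE_{\mathbf m}e\}\|_\infty\le C\omega(2^{-m})[e]_{k,1}. \tag{15}$$

Hence $\|E_{\mathbf m}v\|_\infty\le C\Theta$. With superscripts indicating the variable,

$$I=E_{\mathbf m}+\sum_iE_m^{(1)}\cdots E_m^{(i-1)}\big(I-E_m^{(i)}\big). \tag{16}$$

It follows from (13), (14), (16) and Lemma 1 that

$$\|v\|_\infty\le Ck^{d-1}\Theta,\qquad [v]_{k,2}\le Ck^{d-3/2}\Theta .$$

The second inequality gives $\Theta\le C[F]_{k,1}+C\omega(2^{-m})k^{d-3/2}\Theta$. The last coefficient tends to zero as $k\to\infty$. Therefore $\Theta\le C[F]_{k,1}$ for large $k$, and (8) and (9) follow. ∎

Under mixed smoothness, the same identities show that a Hölder weight does not change the classical order of approximation.

LEMMA 4. *Let $w$ have modulus $Ct^\theta$, where $0<\theta\le1$. Suppose that $F=\sum_j\Delta_jF$ and $\|\Delta_jF\|_\infty\le A2^{-p|j|}$ for all $j$. Then*

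$$\|F-P_k^wF\|_\infty\le CA(k+1)^{d-1}2^{-pk},$$

*where $C$ does not depend on $A$.*

PROOF. For $d=1$, and for bounded $k$, this follows by applying (8) to $F-P_kF$. Proceed by induction on $d$, with the notation of the last proof.

For each $x_i$, the function $\Delta_lF(x_i,\cdot)$ satisfies the hypothesis in dimension $d-1$ with $A2^{-pl}$ in place of $A$. By (10) and (12), for $m<l\le k$,

$$\|\Delta_le\|_\infty\le\|(\Pi_{k-l}-I)\Delta_lF\|_\infty+Ck^{d-2}2^{-\theta m}\|e\|_\infty\le Ck^{d-2}\big(A2^{-pk}+2^{-\theta m}\|e\|_\infty\big).$$

For $l>k$, $\|\Delta_le\|_\infty=\|\Delta_lF\|_\infty\le CA2^{-pl}$. By (15) and (16),

$$\|e\|_\infty\le Ck^{d-1}\big(A2^{-pk}+2^{-\theta m}\|e\|_\infty\big).$$

For large $k$ the last term can be absorbed on the left. ∎

## 4. ROUGH WEIGHTS

In this section we obtain Theorem 2 and the last assertion of Theorem 1.

**The upper bound in (2).** For $L\ge1$, set $N(g)=\max_{|a|\le k}2^{-|a|/L}\|g\|_{a,2}$. We claim that

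$$N(P_kg)\le C_1L^{d-3/2}N(g), \tag{17}$$

where $C_1$ depends only on $d$ and $q$.

Let $N(g)=1$ and fix $a$ with $|a|\le k$. For a set $U$ of coordinates, let $P^U$ be the sum of the $\Delta_j$ such that $|j|\le k$ and $\{i:j_i>a_i\}=U$. Primes now refer to the coordinates outside $U$. Since $P^\emptyset=E_a$, we have $\|P^\emptyset g\|_{a,2}\le C2^{|a|/L}$.

Suppose that $|U|\ge2$. By Lemmas 1 and 2, the part of $P^Ug$ with a given $j'\le a'$ has norm at most

$$C\|g\|_{(a_U,j'),2}\le C2^{(|a|-|a'-j'|)/L}.$$

The sum over $j'$ is at most $CL^{d-2}2^{|a|/L}$.

Suppose that $U=\{i\}$. Then $P^U=\sum_{a_i<l\le k}\Delta_lP_l'$, where $P_l'$ is the sum of the $\Delta_{j'}$ such that $j'\le a'$ and $|j'|\le k-l$. The terms with $l\le k-|a'|$ add up to $(E_{k-|a'|}-E_{a_i})\otimes E_{a'}$, which is bounded in $\|\cdot\|_{a,2}$.

For $l=k-|a'|+h$ with $h\ge1$, expand $P_l'$ in terms of the $E_{j'}$. The coefficients are bounded, and they cancel unless $j'\le a'$ and $h\le|a'-j'|<h+d-1$. There are at most $Ch^{d-2}$ such indices. Hence $\|P_l'g\|_{a,2}\le Ch^{d-2}2^{(|a|-h)/L}$. By Lemma 2, these terms contribute at most

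$$C2^{|a|/L}\Big(\sum_{h\ge1}h^{2d-4}2^{-2h/L}\Big)^{1/2}\le CL^{d-3/2}2^{|a|/L}.$$

This proves (17).

Now let $|w-1|\le\epsilon$, $\|F\|_\infty\le1$ and $v=P_k^wF$. Then $v=P_kg$, where $g=F+(w-1)(F-v)$. Define $L$ by $C_1L^{d-3/2}\epsilon=1/2$.

If $L\ge1$, then $N(g)\le3/2+N(g)/2$ by (17). Hence $[g]_{k,1}\le3\cdot2^{k/L}$, and (8) with weight one gives $\|v\|_\infty\le Ck^{d-1}2^{k/L}$, as required. If $L<1$, then $\epsilon\ge c$ and the required bound follows from (7).

**Two families of functions.** The splines of order $q$ on the line with simple integer knots and support in $[0,4q-2]$ form a space of dimension $3q-1$. The restrictions to this interval of the splines with simple knots at the even integers form a space of dimension $3q-2$. So some nonzero $\psi$ in the first space is orthogonal to the second. This is the wavelet of Chui and Wang (1992).

After an even translation and possibly a reflection, $\psi$ is not identically zero on $(0,1)$. Choose a positive integer $D$ and $\xi\in(0,1)$ such that $(2^D-1)\xi$ is an even integer and $\psi(\xi)\ne0$. Normalize so that $\psi(\xi)=1$.

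Let $\mu$ be a bounded function that equals $\psi$ outside $(0,1)$, vanishes near $\xi$, and has the same moments of orders $0,\dots,q-1$ on $(0,1)$ as $\psi$. For $l=D,2D,\dots$, set

$$\psi_l(x)=\psi(\xi+2^l(x-\xi)),\qquad \mu_l(x)=\mu(\xi+2^l(x-\xi)).$$

On replacing $D$ by a large multiple, we can assume that these functions are supported in $(0,1)$ and within distance $2^{D-l}$ of $\xi$. We can also assume that the $\mu_l$ have disjoint supports.

By construction, $E_l\mu_l=\psi_l$ and $E_{l-1}\mu_l=0$. Hence their tensor products satisfy

$$\Delta_j\mu_j=\psi_j,\qquad \Delta_{\tilde j}\,\mu_j=0\ \text{ unless }\tilde j\ge j. \tag{18}$$

Let $k_0$ be the remainder of $k$ modulo $D$. Sum the functions $\mu_j(x_1,\dots,x_{d-1},2^{k_0}x_d)$ over the indices whose entries are positive multiples of $D$ and satisfy $|j|=k-k_0$. The sum is bounded by $C$. By (18), the value of its image under $P_k$ at $(\xi,\dots,\xi,2^{-k_0}\xi)$ is the number of terms. Since also $\|P_k\|\ge1$,

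$$\|P_k\|\ge ck^{d-1}. \tag{19}$$

This completes the proof of Theorem 1.

**The lower bound in (2).** We construct a large function $v\in\mathcal V_k$ in stages, and then obtain the weight by duality.

Set $d'=d-1$ and write points as $(x,y)\in\mathcal I^{d'}\times\mathcal I$. Let $L$ be a sufficiently large integer, and set $B=3DL$. The constants below do not depend on $L$.

For $b\ge D$, take a maximal family of functions $\psi(2^by-2h)$, $h$ an integer, whose supporting intervals are disjoint and lie in $[0,1]$. Let $\phi_b$ be their sum, extended with period one. With $D$ large, $|\phi_b|\le C$ and $\int_0^1|\phi_b|\ge c$. For an integer $t\ge0$, the function $\phi_b(2^ty)$ lies in the range of $\Delta_{t+b}$. On every dyadic interval of length $2^{-t}$ it is orthogonal to the polynomials of degree less than $q$.

For $\alpha\in\{1,\dots,L\}^{d'}$, set $b(\alpha)=D(d'L+1-|\alpha|)$. This takes at most $d'L$ values. Let $n_b$ be the number of $\alpha$ with $b(\alpha)=b$. For independent random signs $\kappa_b$, the Khintchine and Schwarz inequalities give

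$$\mathrm E\Big|\sum_b\kappa_bn_b\phi_b\Big|\ge c\Big(\sum_bn_b^2\phi_b^2\Big)^{1/2}\ge cL^{-1/2}\sum_bn_b|\phi_b| .$$

So the signs can be fixed in such a way that $\Phi=\sum_b\kappa_bn_b\phi_b$ satisfies

$$\gamma:=\int_0^1|\Phi|\ge cL^{d-3/2}. \tag{20}$$

For $s\ge1$, set

$$\Omega_s=\{x:\max_i|x_i-\xi|\le2^{-sB}\},\qquad j(s,\alpha)=(sB+D\alpha_i)_{i\le d'},\qquad t_s=k-d'sB-D(d'L+1).$$

Then $|j(s,\alpha)|+t_s+b(\alpha)=k$. Let $\sigma$ be the number of $s\ge1$ with $t_s\ge0$, so that $\sigma\ge ck/L-2$. Suppose that $\sigma\ge1$. For $s\le\sigma$, set

$$v_s(x,y)=\gamma^{-1}\sum_\alpha\kappa_{b(\alpha)}\,\psi_{j(s,\alpha)}(x)\,\phi_{b(\alpha)}(2^{t_s}y).$$

Define $\eta_s$ in the same way with $\mu$ in place of $\psi$. By (18), $P_k\eta_s=v_s$. Both functions vanish when $x\notin\Omega_s$. Moreover, $|v_s|\le CL^{1/2}$, and $|\eta_s|\le C/\gamma$ because the $\mu_j$ have disjoint supports.

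If $x\in\Omega_{s+1}$, then $|\psi_{j(s,\alpha)}(x)-1|\le C2^{-2DL}$. Hence, for $L$ large,

$$|v_s(x,y)-\gamma^{-1}\Phi(2^{t_s}y)|\le1/10,\qquad x\in\Omega_{s+1}. \tag{21}$$

Set $v=\sum_{s\le\sigma}4^sv_s$ and $\eta=\sum_{s\le\sigma}4^s\eta_s$. Let $s(x)$ be the largest $s\le\sigma$ with $x\in\Omega_s$, or zero if there is none. Set $W(x)=4^{s(x)}$. Then

$$P_k\eta=v,\qquad |\eta|\le C\gamma^{-1}W,\qquad |v|\le CL^{1/2}W. \tag{22}$$

Set $v_{<s}=\sum_{s'<s}4^{s'}v_{s'}$. Let $2\le s\le\sigma+1$ and $x\in\Omega_s$, and let $J$ be a dyadic interval of length $2^{-t_{s-1}}$. For each $s'<s$, $J$ consists of whole periods of $\Phi(2^{t_{s'}}y)$. So (21) gives

$$\frac1{|J|}\int_J|v_{<s}(x,y)|\,dy\ge0.9\cdot4^{s-1}-1.1\sum_{s'\le s-2}4^{s'}\ge\tfrac12\,4^{s-1}. \tag{23}$$

In particular, $\|v\|_\infty\ge4^\sigma/2$.

The next lemma shows that a member of $\mathcal V_k$ cannot concentrate where $|v|$ is much smaller than $W$.

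LEMMA 5. *If $L$ is sufficiently large, depending only on $d$ and $q$, then*

$$\int W|u|\le C\int\max(1,|v|)\,|u|,\qquad u\in\mathcal V_k .$$

PROOF. Let $2\le s\le\sigma$ and set $\tau=k-d'sB+d'DL$, so that $t_{s-1}-\tau=D(d'L-1)$. Write $u=\bar u_s+\tilde u_s$, where $\bar u_s$ is obtained by applying $E_\tau$ in the variable $y$.

Fix $x$ with $s(x)=s$, so that $v=v_{<s}+4^sv_s$ there. Let $J'$ be a dyadic interval of length $2^{-\tau}$. Both $v_s(x,\cdot)$ and $\bar u_s(x,\cdot)$ are polynomials of degree less than $q$ on $J'$.

On each interval $J\subset J'$ as in (23), the function $4^sv_s(x,\cdot)$ is the orthogonal projection of $v(x,\cdot)$ onto these polynomials. That projection is bounded on $L_1(J)$. Hence, by (23), the average of $|v(x,\cdot)|$ over $J$ is at least $c4^s$.

By Markov's inequality for polynomials, $|\bar u_s(x,\cdot)|$ is at least half its maximum over $J'$ on a subinterval of length $c|J'|$. For $L$ large, this subinterval contains a fixed proportion of the intervals $J$. Therefore

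$$4^s\int_{J'}|\bar u_s|\,dy\le C\int_{J'}|v|\,|\bar u_s|\,dy .$$

Sum over $J'$, integrate over $\{x:s(x)=s\}$, and sum over $s$. Since $W\le4$ where $s(x)\le1$, we conclude from (22) that

$$\int W|u|\le C\int\max(1,|v|)|u|+CL^{1/2}\sum_{s=2}^\sigma4^s\int_{\Omega_s\times\mathcal I}|\tilde u_s| . \tag{24}$$

It remains to bound the last sum. Since $u\in\mathcal V_k$,

$$\tilde u_s=\sum_{|j|<d'sB-d'DL}\big[\Delta_j\otimes(E_{k-|j|}-E_\tau)\big]u ,$$

where $j$ has $d'$ entries. For such $j$, set $h=\sum_i(sB-j_i)_+$. Then $h>L$ and $|j_i-sB|\le h$ for every $i$. So at most $(2h+1)^{d'}$ indices have a given value of $h$.

Set $R(z)=\max_i|z_i-\xi|$. By (6),

$$\int_{\Omega_s}|\Delta_j(x,z)|\,dx\le C2^{-h}\exp\big(-c2^{sB-h}R(z)\big).$$

The operators $E_l$ are uniformly bounded on $L_1$. Hence

$$\int_{\Omega_s\times\mathcal I}|\tilde u_s|\le C\sum_{h>L}h^{d'}2^{-h}\int\exp\big(-c2^{sB-h}R(z)\big)|u(z,y)|\,dz\,dy .$$

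Unless $s(z)=\sigma$, we have $R(z)>2^{-(s(z)+1)B}$. Splitting the sum at $s=s(z)+1+h/B$, we find in either case that

$$\sum_{s\le\sigma}4^s\exp\big(-c2^{sB-h}R(z)\big)\le C4^{h/B}W(z)\le C2^{h/2}W(z).$$

Thus the last term of (24) is at most $CL^d2^{-L/2}\int W|u|$. For $L$ large it can be absorbed on the left. ∎

Now take $L=\lceil C\epsilon^{-2/(2d-3)}\rceil$ with $C$ large. By (20), (22) and Lemma 5,

$$\Big|\int vu\Big|=\Big|\int\eta u\Big|\le\epsilon\int\max(1,|v|)|u|,\qquad u\in\mathcal V_k .$$

By the Hahn–Banach theorem, there is a function $\zeta$ such that $|\zeta|\le\epsilon\max(1,|v|)$ and $v-\zeta$ is orthogonal to $\mathcal V_k$.

Where $|v|>1$, set $w=1-\zeta/v$ and $F=0$. Elsewhere set $w=1$ and $F=\zeta$. Then $|w-1|\le\epsilon$, $|F|\le1$ and $w(v-F)=v-\zeta$. Hence $P_k^wF=v$ and $\|P_k^w\|\ge4^\sigma/2$. This last inequality is trivial when $\sigma=0$. Since $\sigma\ge ck/L-2$, the lower bound in (2) follows.

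**Continuous weights.** To obtain (3) we smooth the weight.

LEMMA 6. *Let $|w-1|\le\epsilon\le1/2$ and $k\ge1$. There is a function $g$ with $|g|\le2\epsilon$ and Lipschitz constant at most $C\epsilon2^{Ck}$ such that*

$$\|P_k^{\exp g}\|\ge c\|P_k^w\|-C .$$

*If $q\ge2$, then $g$ can be chosen in $\mathcal V_{C_2k}$, where the integer $C_2$ depends only on $d$ and $q$.*

PROOF. Suppose that $\tilde w$ is a weight with $|\log\tilde w|\le1$ and

$$\Big|\int(w-\tilde w)uu'\Big|\le CK^{-1}\|u\|_2\|u'\|_2,\qquad u,u'\in\mathcal V_k. \tag{25}$$

For $|F|\le1$, set $v=P_k^wF$ and $\tilde v=P_k^{\tilde w}(wF/\tilde w)$. Then $\int\tilde w(\tilde v-v)u=\int(w-\tilde w)vu$ for $u\in\mathcal V_k$. Hence $\|\tilde v-v\|_2\le CK^{-1}$, and $\|\tilde v-v\|_\infty\le C$ by (7). Thus $\|P_k^{\tilde w}\|\ge c\|P_k^w\|-C$.

Extend $w$ by one outside $\mathcal I^d$. Let $\tilde w$ be its moving average over cubes of side $h=2^{-k}K^{-2}$. The product $uu'$, extended by zero, is a piecewise polynomial of bounded degree on the grid of mesh $2^{-k}$. So a translation of length at most $Ch$ changes it in $L_1$ by at most $Ch2^k\|uu'\|_\infty$. Together with (7), this gives (25). The function $g=\log\tilde w$ has the required properties.

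If $q\ge2$, replace $g$ by its Schoenberg variation diminishing approximation in $\mathcal S_{(l,\dots,l)}$ (see de Boor, 1978). This preserves the bound on $|g|$ and the Lipschitz constant in each variable. It changes $g$ by at most $C2^{-l}/h$. Thus (25) remains valid if $l$ is a sufficiently large multiple of $k$. ∎

Apply Lemma 6 to the weight constructed above, with $\epsilon=c_0k^{-\beta}$. The modulus of continuity of $g$ is at most $C\epsilon\min(1,2^{Ck}t)$. By considering $t\ge2^{-2Ck}$ and $t<2^{-2Ck}$ separately, we see that this is at most $\omega_\beta(t)/2$ if $c_0$ is small.

The density proportional to $\exp g$ then belongs to $\mathcal F_\beta$ and defines the same projection. Since every $\|P_k^f\|$ is at least one, (3) follows from (2).

## 5. LOGSPLINE MODELS

In this section we obtain Theorem 3. By strict concavity of the expected log-likelihood, $Q_kf$ is the only function $\exp s$, $s\in\mathcal V_k$, such that $\int u(\exp s-f)=0$ for all $u\in\mathcal V_k$. In terms of $r=s-\log f$, this equation reads $P_k^f(e^r-1)=0$.

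Let $f\in\mathcal F(\omega)$, where $\omega$ is as in Theorem 3. Since $2d-3\ge d-3/2$, Lemma 3 applies with $w=f$. Write $\delta=\delta_k(f)$. Approximation from $\mathcal S_{\mathbf m}$ gives $\delta\le C\omega(2^{-\lfloor k/d\rfloor})$. Hence

$$k^{2d-3}\delta\to0\quad\text{as }k\to\infty,\text{ uniformly over }\mathcal F(\omega). \tag{26}$$

Set $r_0=P_k^f\log f-\log f$. On the affine space $\mathcal V_k-\log f$, define

$$T(r)=r_0-P_k^f(e^r-1-r).$$

Since $P_k^fr_0=0$, any fixed point of $T$ satisfies $P_k^f(e^r-1)=0$. It therefore equals $\log Q_kf-\log f$.

By Lemma 3, there is a constant $C_3$ with the following property. If $g=r_0$, or if $g=P_k^fF$ with $[F]_{k,1}\le\delta$, then

$$\|g\|_\infty\le C_3k^{d-1}\delta,\qquad [g]_{k,2}\le C_3k^{d-3/2}\delta .$$

Let $\mathcal R$ be the set of $r\in\mathcal V_k-\log f$ that satisfy these two inequalities with $2C_3$ in place of $C_3$. It is nonempty, compact and convex.

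By (26), if $k$ is large and $r\in\mathcal R$, then $\|r\|_\infty\le1$ and

$$[e^r-1-r]_{k,1}\le[r]_{k,2}^2\le4C_3^2k^{2d-3}\delta^2\le\delta .$$

So $T$ maps $\mathcal R$ into itself. Brouwer's theorem now yields (4) for large $k$.

The remaining finitely many $k$ are handled as in Stone (1988). There is a density $\bar f$ in the model with $\|\log f-\log\bar f\|_\infty\le2\delta$. Both $|\log f|$ and $|\log\bar f|$ are at most $3\omega(1)$. The moment vectors of the densities satisfying this bound lie in a compact convex subset of the interior of the mean parameter space. On that set the natural parameter is a Lipschitz function of the moment vector. Since $Q_k\bar f=\bar f$, we get $\|\log Q_kf-\log\bar f\|_\infty\le C\delta$. This completes the proof of (4).

For the lower bounds, suppose that $f$ is a density such that $\log f$ lies in $\mathcal V_k$ and has modulus $\omega_\beta/2$. Let $F$ be smooth with $|F|\le1$, and let $f_t$ be the density proportional to $fe^{tF}$. For small $t>0$, $f_t\in\mathcal F_\beta$ and $\delta_k(f_t)\le t$. The implicit function theorem gives, uniformly on $\mathcal I^d$,

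$$\log Q_kf_t-\log f_t=t(P_k^fF-F)+o(t).$$

Smooth functions $F$ suffice to approach the norm of $P_k^f$. Hence

$$M_k(\beta)\ge\|P_k^f\|-1. \tag{27}$$

Also $M_k(\beta)\ge1$. Taking $f=1$ and using (19), we get $M_k(\beta)\ge ck^{d-1}$.

Finally let $d\ge3$, $q\ge2$ and $\beta<d-5/2$. It is enough to prove (5) for large $k$. Apply the lower bound in (2) and Lemma 6 in dimension $d-1$, at level $k'=\lfloor k/C_2\rfloor$, with $\epsilon=c_0k^{-\beta}$. We obtain a density $f'$ on $\mathcal I^{d-1}$ whose logarithm lies in $\mathcal V_k^{d-1}$ and has modulus $\omega_\beta/2$, and for which

$$\|P_{k'}^{f'}\|\ge c\exp\big(ck^{1-\beta/(d-5/2)}\big).$$

Set $f(x',x_d)=f'(x')$. The spaces $\mathcal V_{k-l}^{d-1}\otimes\operatorname{range}(\Delta_l)$, $0\le l\le k$, are mutually orthogonal in $L_2(f)$, and they span $\mathcal V_k$. Hence, for $g$ in the range of $\Delta_{k-k'}$,

$$P_k^f(F\otimes g)=(P_{k'}^{f'}F)\otimes g .$$

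So $\|P_k^f\|\ge\|P_{k'}^{f'}\|$, and (5) follows from (27).

## 6. LOGSPLINE DENSITY ESTIMATES

In this section we obtain Theorem 4. Let $f\in\mathcal M_p(A)$. Since $q\ge2$, the function $\Delta_j\log f$ has Lipschitz constant at most $C2^{(1-p)|j|}$. Summing over $j$, we see that the functions $\log f$ are uniformly bounded and uniformly Hölder continuous, with any exponent less than $\min(p,1)$. So (1) holds, and Lemma 4 gives

$$\|r_0\|_\infty\le Ck^{d-1}2^{-pk}. \tag{28}$$

Set

$$Z(x)=\frac1n\sum_iG(x,Y_i)-1 .$$

The summands $G(x,Y_i)$ have mean one and variance $G(x,x)-1$. By (7), $G(x,x)\le CK$, and hence $|G(x,y)|\le CK$.

The function $Z$ is a polynomial of bounded degree on each of $2^{dk}$ cubes. So $\|Z\|_\infty$ is at most a constant times the maximum of $|Z|$ over $C2^{dk}$ fixed points. When $kK=O(n)$, Bernstein's inequality gives, uniformly in $f$,

$$\|Z\|_\infty=O_P\big(\sqrt{kK/n}\big). \tag{29}$$

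In terms of $r=\log\hat f-\log f$, the likelihood equations read $P_k^f(e^r-1)=Z$. They are satisfied by any fixed point of $r\mapsto T(r)+Z$, and a solution gives the unique maximum-likelihood estimate.

Set $\rho=\|r_0+Z\|_\infty$. If $k^{d-1}\rho\le c$, then by (1) this map takes $\{r\in\mathcal V_k-\log f:\|r\|_\infty\le2\rho\}$ into itself. By Brouwer's theorem, $\hat f$ then exists and

$$\|\log\hat f-\log f-r_0-Z\|_\infty\le Ck^{d-1}\rho^2. \tag{30}$$

For $k$ as in (a), the bounds in (28) and (29) both have order $\rho_n$, and $k^{d-1}\rho_n\to0$. Thus (a) follows from (30).

For (c), note that $\mathcal V_k$ contains the B-splines of level $k$ in the first variable. One of them is at least $1/q$ at $x$, so $G(x,x)\ge c2^k$. The assumptions of (c), together with (28)–(30), give

$$\log\hat f(x)-\log f(x)=Z(x)+o_P\big(\sqrt{2^k/n}\big).$$

Since $K=o(\sqrt{n2^k})$, Lindeberg's condition holds for $Z(x)$. This proves (c).

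For (b), choose $k$ as in (a) and divisible by $D$. For a small $a>0$, set

$$g=a2^{-pk}\sum_j\psi_j ,$$

where $j$ ranges over the indices with $|j|=k$ whose entries are multiples of $D$ and at least $k/(2d)$. There are of order $k^{d-1}$ such indices. Hence $\|g\|_\infty\asymp a\rho_n$. By orthogonality,

$$n\int g^2\le Ca^2nk^{d-1}2^{-(2p+1)k}\le Ca^2k .$$

Translate $g$ in the first variable by multiples of $2^{-\lfloor k/(4d)\rfloor}$. For large $n$ this gives at least $c2^{k/(4d)}$ functions $g_t$ with disjoint supports in $\mathcal I^d$. The translates of $\psi_j$ remain in the range of $\Delta_j$. So, for small $a$, the densities $f_t$ proportional to $\exp g_t$ belong to $\mathcal M_p(A)$, as does the uniform density.

The logarithms of these densities are at mutual uniform distance at least $ca\rho_n$. The Kullback–Leibler divergence of a sample from $f_t$ relative to a uniform sample is at most $Ca^2k$. For small $a$, this is less than one tenth of the logarithm of the number of densities. Fano's inequality (see Chapter 2 of Tsybakov, 2009) now shows that every estimate has error at least $ca\rho_n$, with probability bounded away from zero, under one of them. This proves (b).
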